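# Predictive Deep Sets Are Depth-Optimal Below Quadratic Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders for amortized inference alternate between processing individual data points and pooling the results. Predictive Deep Sets restrict this computation to functional gradient descent with learned corrections. We prove that, for high-dimensional linear tasks, this restriction costs nothing. With $d$ Gaussian features and a proportional number of context points, we determine the exact limiting risk of the best encoder that pools $M$ times and exchanges $o(d^2)$ bits. The competing encoders may use arbitrary functions, unlimited computation and unlimited training data. The optimum is attained by $M$ corrected gradient steps, in squared error and in log-likelihood, for a broad class of non-Gaussian priors and noise distributions. The optimal steps can be learned from one training task. The quadratic threshold is sharp up to a logarithm, and some tasks that one quadratic pooling solves cannot be solved below the threshold at any fixed depth.

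## 1 INTRODUCTION

An amortized meta-learner turns a labeled dataset into predictions in one forward pass. Its central component is the set encoder. Common choices include sum pooling (Zaheer et al., 2017; Garnelo et al., 2018), attention through inducing points (Lee et al., 2019), and self-attention (Nguyen and Grover, 2022).

Hämäläinen, Katt and Kaski (2026) proposed a more structured choice. Their Predictive Deep Sets (PDS) fit a function to the dataset by $M$ gradient steps in a learned reproducing kernel Hilbert space (RKHS), with learned corrections at each step. They report large savings in training tasks, and identify two limitations: the cost of taking many steps, and the lack of a theory for the benefit. Their universality result cannot settle either issue, because it holds for every $M\geq1$ and gives the decoder all context inputs.

This raises the question of whether fitting is the right thing for an encoder to do. Could a different network extract more from the dataset in $M$ layers? Earlier optimality results compare gradient methods with competitors of a prescribed algebraic form. We restrict only how much information passes between data points. Our contributions are:

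- We find the exact limiting risk of the best depth-$M$ encoder with subquadratic bandwidth, and show that an encoder of PDS type attains it (Theorem 3).
- We show that this encoder can be learned from a single training task (Corollary 4).
- We derive the depth needed to match a Gaussian process, and exhibit tasks for which no fixed depth compensates for bandwidth (Corollaries 5 and 6).

The optimal recursion is known: it is Bayes generalized approximate message passing (Donoho et al., 2009; Rangan, 2011). The new result is the lower bound against all other encoders.

## 2 BACKGROUND

We specify the tasks in Section 2.1 and the competing encoders in Section 2.2.

### 2.1 Prediction Maps for Linear Tasks

Call a density $e^{-V}$ on $\mathbb R$ *$K$-regular* if it has mean zero, $V\in C^2$, and

$$|V''|\le K,\qquad V'(a)-V'(b)\ge \frac{a-b}{K}-K\quad\text{for all }a>b. \tag{1}$$

Log-concavity is not required. Every centered bounded distribution becomes regular, for some $K$, after convolution with an arbitrarily narrow Gaussian.

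**Definition 1 (Regular tasks).** *Features have types $\lambda_1,\dots,\lambda_d$, drawn i.i.d. from a finite set, shared by all tasks, and known to encoder and decoder. A task is a function $f(x)=\langle w,x\rangle$. Given the types, the coefficients $w_a$ are independent with $K$-regular densities $\pi_{\lambda_a}$. The context $Z=(z_i)_{i\le n}$, $z_i=(x_i,y_i)$, has independent inputs $x_i\sim N(0,I_d/d)$ and labels*

$$y_i=f(x_i)+\epsilon_i,$$

*where the independent noise variables have a $K$-regular density $e^{-U}$.*

A prediction map is evaluated on a fresh pair $(x,y)$ from the same task. We measure its squared error for $f(x)$ or its negative log-likelihood (NLL) for $y$. Throughout, $d\to\infty$ and $n/d\to\alpha\in(0,\infty)$, while the scalar distributions stay fixed. Gaussian coefficients give a Gaussian process whose kernel eigenvalues are determined by the types.

### 2.2 Set Encoders and Their Bandwidth

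**Definition 2 (Pooling encoders).** *An encoder of depth $M$ computes, for $m=1,\dots,M$,*

$$s_m=\phi_m(z_1;s_1,\dots,s_{m-1})\oplus\cdots\oplus\phi_m(z_n;s_1,\dots,s_{m-1}). \tag{2}$$

*Here $\phi_m$ is any measurable map into a finite set $\mathcal S_m$ with an associative operation $\oplus$. The bandwidth is $B=\sum_m\log_2|\mathcal S_m|$. A decoder is any measurable function of the query $x$ and $s=(s_1,\dots,s_M)$.*

The maps may be tailored to the task distribution. Each point may also keep a private state of any size, since that state is a function of the point and the earlier pooled values.

In fixed-point arithmetic, this definition covers stacked Deep Sets with sum or max pooling, linear attention, attention through inducing points, and full-batch gradient adaptation. It covers self-attention too: take $\oplus$ to concatenate keys and values, so that $B$ is essentially the size of the key–value cache.

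## 3 OPTIMALITY OF PREDICTIVE ENCODERS

Section 3.1 defines the optimal encoder, Section 3.2 states the main theorem, and Section 3.3 shows how the encoder can be learned.

### 3.1 The Predictive Encoder

Let $(\lambda,W)$ be distributed as $(\lambda_1,w_1)$, and let $\xi$ be an independent standard Gaussian. Starting from $v_0=\mathbb EW^2$, define

$$
\begin{aligned}
\ell_m&=-\log\big(\text{density of }\epsilon+\sqrt{v_m}\,\xi\big),\\
\gamma_{m+1}&=\alpha\,\mathbb E\,\ell_m'(\epsilon+\sqrt{v_m}\,\xi)^2,\\
\eta_{m+1}(b,\lambda)&=\mathbb E\big[W\mid \lambda,\ \gamma_{m+1}W+\sqrt{\gamma_{m+1}}\,\xi=b\big],\\
v_{m+1}&=\mathbb E\operatorname{Var}\big(W\mid\lambda,\ \gamma_{m+1}W+\sqrt{\gamma_{m+1}}\,\xi\big).
\end{aligned}\tag{3}
$$

The *predictive encoder* maintains a fit $h^{(m)}(x)=\langle \hat w^{(m)},x\rangle$. It starts from $\hat w^{(0)}=0$ and $g^{(-1)}=0$, and iterates

$$
\begin{aligned}
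g_i^{(m)}&=\ell_m'\big(y_i-h^{(m)}(x_i)+v_mg_i^{(m-1)}\big),\\
b^{(m+1)}&=\gamma_{m+1}\hat w^{(m)}+\sum_{i}g_i^{(m)}x_i,\\
\hat w_a^{(m+1)}&=\eta_{m+1}\big(b_a^{(m+1)},\lambda_a\big).
\end{aligned}\tag{4}
$$

The middle line is a rescaled gradient step on the loss $\ell_m$ in the RKHS of the linear kernel. The first line corrects the argument of the loss, and the last corrects the result of the step. These play the roles of the two learned corrections in PDS. Unlike the weight-tied implementation of Hämäläinen et al., they vary with the step and use one scalar of memory per point, and $\eta_m$ acts on coefficients.

To fit Definition 2, clip each coordinate of each summand $g_i^{(m)}x_i$ to $[-d,d]$ and round it to a multiple of $d^{-2}$. Then $M$ steps have depth $M$ and bandwidth $O(Md\log d)$. We write $s^\star$ for the pooled values.

### 3.2 The Optimal Risk at Each Depth

Let $H_M$ be the differential entropy of $\epsilon+\sqrt{v_M}\,\xi$.

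**Theorem 3 (Depth optimality).** *Fix $M\geq1$ and consider regular tasks.*

*(a) The squared error of $h^{(M)}(x)$ tends to $v_M$. The NLL of the predictive density $\exp(-\ell_M(y-h^{(M)}(x)))$ tends to $H_M$.*

*(b) Let $s$ be the output of any sequence of depth-$M$ encoders with bandwidth $B=o(d^2)$. Then*

$$\mathbb E\,\Big\|\operatorname{Law}\big(f(x)\mid x,s,s^\star,\lambda_{1:d}\big)-N\big(h^{(M)}(x),v_M\big)\Big\|_{\rm TV}\longrightarrow0. \tag{5}$$

*Consequently, every decoder of $s$ has squared error at least $v_M-o(1)$ and NLL at least $H_M-o(1)$. Every parameter estimate $\tilde w(s)$ satisfies $\mathbb E|\tilde w-w|^2/d\ge v_M-o(1)$.*

Equation (5) says that the competing encoder adds no predictive information even when it is run alongside the predictive one.

The proof is in Appendix A.1. We split the context into many blocks and reveal the pooled value of each. By induction, the Fisher score of a block's messages is close to that block's term in the gradient (4). The induction has two parts.

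First, the hypothesis forces near-equality in a Cramér–Rao argument. This identifies the posterior and shows that the part of the noise score which a block cannot predict is spread over many directions. Second, a message of $o(d^2)$ bits can describe the block's input matrix along only $o(d)$ of these directions. The next message therefore conveys only the predictable part, which is the next gradient.

**Remark (Sharpness).** With Gaussian noise, the sums of $x_ix_i^\top$ and $y_ix_i$ are sufficient statistics. Pooling them to inverse-polynomial precision takes one round and $O(d^2\log d)$ bits. Section 5 shows that this beats $v_M$ at every $M$.

### 3.3 Learning the Encoder

The recursion depends on the task distribution only through a few scalar laws, and one task contains many samples from each.

**Corollary 4 (One training task).** *Suppose $K$ is known but the densities are not. From one independent training task, supplied with its coefficient vector, one can construct an encoder of the form (4) whose expected squared error tends to $v_M$.*

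Appendix A.2 gives the proof. Thus a predictive encoder trained on one simulated task asymptotically matches or beats every subquadratic encoder of equal depth, however many tasks the latter has seen.

## 4 RELATED WORK

**Set encoders and neural processes.** Wagstaff et al. (2019) bound the latent dimension needed to represent all continuous set functions, and Young (2026) compares the representational capacity of neural process families. Iterative corrections appear in MetaFun (Xu et al., 2020) and in the residual recurrent Deep Sets of Li and Yang (2026). Ahn et al. (2023) and Mahankali et al. (2024) show that the best single layer of linear attention performs a preconditioned gradient step. Theorem 3 treats every fixed depth and arbitrary layer functions.

**Optimality of message passing.** The closest result is that of Celentano, Montanari and Wu (2020); see also Montanari and Wu (2022). They prove that Bayes message passing is optimal among *general first-order methods*, which alternate Lipschitz maps with a bounded number of multiplications by the data matrix. They cover more priors and likelihoods than we do. After rounding, such methods are pooling encoders with $O(d\log d)$ bits. We allow $o(d^2)$ bits and arbitrary nonlinear access to each input. Montanari and Wein (2022) prove a different extension, to constant-degree polynomials in rank-one matrix estimation.

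**Communication and memory.** Arjevani and Shamir (2015) prove round lower bounds for distributed optimization under structural assumptions on the updates, and a quadratic communication bound for one unrestricted round. Quadratic memory barriers for linear problems were established by Sharan et al. (2019) and Dagan et al. (2019). OpenAI (2026) shows that a streaming learner with $o(d^2)$ bits needs $\Omega(d\log(1/\delta))$ fresh noiseless samples for accuracy $\delta$. Our encoders revisit the same data, and we obtain their exact optimal risk.

Our proof borrows the rectangle and information arguments of communication complexity (Bar-Yossef et al., 2004) and the use of a protocol's Fisher information (Barnes et al., 2020). It also uses the transport inequality of Talagrand (1996) and the method of Stein (1986).

## 5 CASE STUDIES

### 5.1 Gaussian Processes

Let $\pi_\lambda=N(0,\lambda)$ and $\epsilon\sim N(0,\sigma^2)$. Put $\Lambda=\operatorname{diag}(\lambda_a)$ and $D_m=(\Lambda^{-1}+\gamma_mI)^{-1}$. Then (4) becomes

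$$\hat w^{(m+1)}=\hat w^{(m)}+D_{m+1}\Big(\sum_ig_i^{(m)}x_i-\Lambda^{-1}\hat w^{(m)}\Big).$$

This is a regularized gradient step in the RKHS of the kernel $x^\top D_{m+1}x'$. The optimal recursion therefore descends in a kernel different from the prior covariance. Its risks satisfy

$$v_{m+1}=\Psi(v_m),\qquad \Psi(v)=\mathbb E\Big(\frac1\lambda+\frac{\alpha}{\sigma^2+v}\Big)^{-1}.$$

The positive fixed point $v_\infty$ is the limiting risk of exact Gaussian process regression, by the theorem of Marchenko and Pastur (1967).

**Corollary 5 (Required depth).** *Let $\rho=\Psi'(v_\infty)$. The smallest depth at which a subquadratic encoder attains limiting risk at most $v_\infty+\delta$ is*

$$(1+o(1))\frac{\log(1/\delta)}{\log(1/\rho)}\qquad(\delta\to0).$$

*For every spectrum, $\rho<\min(1,1/\alpha)$. If $\lambda\equiv1$, then $v_M\to(1+\alpha+\dots+\alpha^M)^{-1}$ as $\sigma\to0$.*

*Proof.* The map $\Psi$ is increasing and concave, with $\Psi(0)>0$ and $\Psi'(v)=\mathbb E[\alpha\lambda^2/(\sigma^2+v+\alpha\lambda)^2]<1/\alpha$. Hence $\rho<1$, $v_m\downarrow v_\infty$, and $(v_{m+1}-v_\infty)/(v_m-v_\infty)\to\rho$. Theorem 3 gives the depth. In the last case, the limiting recursion is $1/v_{m+1}=1+\alpha/v_m$. ∎

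### 5.2 Nearly Binary Coefficients

**Corollary 6 (Depth cannot replace bandwidth).** *Let $w=\bar w+\sigma w'$, with $\bar w$ uniform on $\{\pm1\}^d$ and $w'$ an independent standard Gaussian vector. Let $\epsilon\sim N(0,\sigma^2)$ and $\alpha\le1/4$. For every $\delta>0$ and all sufficiently small $\sigma>0$:*

*(a) every encoder of fixed depth and bandwidth $o(d^2)$ has squared error at least $1/2-o(1)$;*

*(b) one sum pooling with $O(d^2\log d)$ bits attains squared error at most $3\delta+o(1)$.*

*Proof.* The minimum mean squared error for a random sign at signal-to-noise ratio $\gamma$ is at least $1-\gamma$. Indeed, its derivative is minus the expected squared posterior variance (Guo et al., 2011). Revealing $w'$ therefore gives $v_{m+1}\ge1-\gamma_{m+1}\ge1-\alpha/v_m$. By induction $v_m\ge1/2$, and Theorem 3 proves (a).

For (b), let $X$ and $Y$ collect the inputs and labels. Pool $X^\top X$ and $X^\top Y$, and minimize $|Y-Xa|^2$ over sign vectors $a$. With high probability $|Y-X\bar w|^2\le2.5\sigma^2n$. Allowing for rounding, the minimizer then satisfies $|X(a-\bar w)|^2\le12\sigma^2n$.

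For fixed $a$ with $|a-\bar w|^2\ge\delta d$, the chi-squared lower tail bounds the probability of this inequality by $(12e\sigma^2/\delta)^{n/2}$. For small $\sigma$, the union bound over $2^d$ vectors tends to zero. The error is thus at most $2\delta+2\sigma^2+o(1)$. ∎

## 6 DISCUSSION

**Summary.** For regular linear tasks, corrected functional gradient descent is the best use of any fixed number of pooling rounds below quadratic bandwidth. The inductive bias behind PDS loses no accuracy in this regime, and it reduces meta-learning to the estimation of scalar laws.

**Limitations.** The theorem is asymptotic at fixed depth. It assumes Gaussian inputs, independent coefficients and smooth densities. It places no limit on transformers that cache order $d$ bits per point, or on general sequential passes through the data. It also does not explain the training dynamics of existing implementations.

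**Impact.** Equation (3) gives a computable benchmark that applies across architectures. On these tasks, a model that asymptotically beats it must use more pooling rounds or quadratic bandwidth. Larger pointwise networks and more training data cannot do so.

## A MISSING PROOFS

### A.1 Proof of Theorem 3

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C$ depend only on $M$, $\alpha$ and the scalar distributions. Set $\gamma_0=0$ and $b^{(0)}=0$.

**Lemma 7 (Bounded Stein solutions).** *Let $\nu\propto e^{-V}$ satisfy the second condition in (1). Its variance is at most $C(K)$. If $\varphi$ is 1-Lipschitz and $\mathbb E_\nu\varphi=0$, then $F'-V'F=\varphi$ has a $C^1$ solution with $|F|\le C(K)$.*

*Proof.* Let $V'(t_0)=0$. Integration by parts gives

$$1=\mathbb E_\nu(t-t_0)V'(t)\ge K^{-1}\mathbb E_\nu(t-t_0)^2-K\,\mathbb E_\nu|t-t_0|.$$

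This bounds the variance and $|\varphi(t_0)|$. Take $F(t)=e^{V(t)}\int_{-\infty}^t\varphi e^{-V}=-e^{V(t)}\int_t^\infty\varphi e^{-V}$. For $a=t-t_0\ge0$,

$$|F(t)|\le\int_0^\infty(C+a+r)\,e^{Kr-(ar+r^2/2)/K}\,dr\le C(K).$$

The case $t<t_0$ is symmetric. ∎

The lemma applies to the two scalar posteriors

$$\pi_\lambda(w)e^{bw-\gamma_mw^2/2}\,dw,\qquad \nu_r(dt)\propto e^{-t^2/(2v_m)-U(r-t)}\,dt. \tag{6}$$

The derivative of $\eta_m$ is the variance of the first. Also $\ell_m'(r)=\mathbb E_{\nu_r}U'(r-t)$ and $\ell_m''(r)=\mathbb E_{\nu_r}U''-\operatorname{Var}_{\nu_r}U'$. Hence $\eta_m$ and $\ell_m'$ are $C(K)$-Lipschitz.

**State evolution.** Put $t^{(m)}=X(w-\hat w^{(m)})+v_mg^{(m-1)}$, so that $g^{(m)}=\ell_m'(\epsilon+t^{(m)})$. We use the state evolution theorem for the unrounded recursion (Bayati and Montanari, 2011, Theorem 2; Berthier et al., 2020, for coordinate-dependent maps and deterministic coefficients). It states that, for fixed $m$ and any $\varphi$ with $|\varphi(a)-\varphi(b)|\le C(1+|a|+|b|)|a-b|$,

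$$
\begin{aligned}
\frac1d\sum_a\varphi(\lambda_a,w_a,b_a^{(m)})&\to\mathbb E\,\varphi(\lambda,W,\gamma_mW+\sqrt{\gamma_m}\,\xi),\\
\frac1n\sum_i\varphi(\epsilon_i,t_i^{(m)})&\to\mathbb E\,\varphi(\epsilon,\sqrt{v_m}\,\xi)
\end{aligned}\tag{7}
$$

in probability. The same then holds for bounded continuous $\varphi$.

Regular densities are sub-Gaussian. So, outside an event of exponentially small probability, $|w|+|\epsilon|\le C\sqrt d$, and $X$ and the auxiliary Gaussian matrices below have operator norm at most $C$. Call this the *good event*. All variables below have moments polynomial in $d$, so restricting an expectation to it costs $o(1)$.

On the good event the iterates have norm $O(\sqrt d)$ and no clipping occurs. Rounding changes each pooled sum, and hence each iterate, by $O(d^{-1/2})$. Thus (7) holds for the rounded encoder, also in $L^1$.

**Achievability.** Given the task and context, $f(x)-h^{(M)}(x)$ is centered Gaussian with variance $|w-\hat w^{(M)}|^2/d$. This variance tends to $v_M$ in $L^1$. Since $\ell_M'$ is Lipschitz, part (a) follows.

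**Blocks and transcripts.** For part (b), run the predictive encoder alongside the competitor. The combined bandwidth, still called $B$, is $o(d^2)$. Split the context into $J$ consecutive blocks $Z_j=(X_j,Y_j)$ whose sizes $n_j$ differ by at most one. A subscript $j$ on a vector in $\mathbb R^n$ denotes its restriction to block $j$. We write $a=o_*(d)$ if $\lim_{J\to\infty}\limsup_{d\to\infty}|a|/d=0$, and define $o_*(1)$ likewise.

In each round, let every block announce the $\oplus$-product of its own terms in (2). Let $\tau_m$ consist of the types and all announcements through round $m$. By associativity, it determines the first $m$ pooled values of both encoders, and hence $b^{(m)}$ and $\hat w^{(m)}$.

Fix the types. A given transcript occurs exactly when each $Z_j$ lies in a set $A_j$, namely the blocks that would make the recorded announcements after the recorded past. Therefore, given $(w,\tau_m)$, the blocks are independent, and $Z_j$ has its law given $w$ conditioned on $A_j$.

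Let $L_j(w)=\mathbb P(Z_j\in A_j\mid w)$ and $\psi_i=U'(\epsilon_i)$. The function $L_j$ is positive, bounded and $C^1$, with bounded gradient. Differentiation under the integral gives

$$u_j^{(m)}:=\nabla\log L_j(w)=\mathbb E[X_j^\top\psi_j\mid w,\tau_m].$$

Let $u^{(m)}=\sum_ju_j^{(m)}$, and let $\varrho(w)$ be the gradient of the log prior. The gradient of the log posterior of $w$ is

$$
\begin{cases}
\varrho+u^{(m)}&\text{given }\tau_m,\\
\varrho+u^{(m)}-u_j^{(m)}+X_j^\top\psi_j&\text{given }(Z_j,\tau_m).
\end{cases}\tag{8}
$$

Both posteriors have Gaussian tail bounds, so the integrations by parts below have no boundary terms.

**Information bounds.** Let $\omega_j$ consist of $\tau_m$ and block $j$'s announcement in round $m+1$. Then

$$I(X_j;\omega_j)\le B,\qquad I(Z_j;w\mid\omega_j)\le Cn_j. \tag{9}$$

For the first bound, $X_j$ is independent of $O=(\lambda_{1:d},w,(Z_l)_{l\ne j})$. Given $O$, the variable $\omega_j$ takes at most $2^B$ values.

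For the second, reveal the announcements one at a time. Given the past, each is a function of $Z_j$ alone or of $O$ alone. By the chain rule, conditioning on it cannot increase the mutual information between $Z_j$ and $O$. Initially this information is $I(Z_j;w\mid\lambda_{1:d})$, which is at most $n_j[\frac12\log(2\pi e\operatorname{Var}y_1)-\mathbb EU(\epsilon)]$.

Talagrand's inequality states that $W_2^2(\mu,\Gamma)\le(2/d)\operatorname{KL}(\mu\|\Gamma)$ for $\Gamma=N(0,I/d)$ in any dimension. Apply it conditionally on a discrete variable $\omega$. From $(X_j,\omega)$ and independent randomness, we obtain a matrix $G_j$ such that

$$G_j\overset{\rm law}=X_j,\qquad G_j\text{ is independent of }\omega,\qquad \mathbb E\|X_j-G_j\|_F^2\le\frac{2I(X_j;\omega)}d. \tag{10}$$

**Two averaging facts.** First, let $T$ be a random diagonal $d\times d$ matrix with $\|T\|\le C$, depending arbitrarily on the data. Then

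$$\frac1J\sum_j\mathbb E\Big\|X_jTX_j^\top-\frac{\operatorname{tr}T}dI\Big\|=o_*(1). \tag{11}$$

To see this, round its entries to multiples of $1/J$, obtaining $\tilde T$. The $X_j$ are independent, so $\sum_jI(X_j;\tilde T)\le I(X;\tilde T)\le d\log(CJ)$. Using (10) with $\omega=\tilde T$, the average of $\mathbb E\|X_j-G_j\|_F^2$ is at most $2\log(CJ)/J$. We may therefore replace $(X_j,T)$ by the independent pair $(G_j,\tilde T)$. For that pair, Bernstein's inequality on a net of the unit sphere in $\mathbb R^{n_j}$ bounds the expectation by $C\sqrt{n_j/d}$. This proves (11).

Second, call $z\in\mathbb R^n$ *tame* if $|z_i|\le C(1+|\epsilon_i|+\sum_{k\le M}|t_i^{(k)}|)$. Suppose the variables $\delta_j\ge0$ are at most $C$ on the good event, and $J^{-1}\sum_j\mathbb E\delta_j=o_*(1)$. Then

$$\sum_j\mathbb E\,\delta_j|z_j|^2=o_*(d)\qquad\text{for tame }z. \tag{12}$$

Indeed, entries with $|z_i|\le R$ contribute $R^2o_*(d)$. By (7), the limiting contribution of the others, divided by $d$, tends to zero as $R\to\infty$, uniformly in $J$.

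**The induction.** We prove, for $m=0,\dots,M$, that

$$\sum_j\mathbb E\big|u_j^{(m)}-X_j^\top g_j^{(m-1)}\big|^2=o_*(d). \tag{13}$$

Both vectors vanish when $m=0$. Assume (13) at $m$. We drop the index $m$ and write $g^-=g^{(m-1)}$.

**Step 1: identifying the posterior score.** We claim that

$$\Delta:=u-(b-\gamma w)\quad\text{satisfies}\quad\mathbb E|\Delta|^2=o_*(d). \tag{14}$$

This is trivial for $m=0$, so let $m\geq1$. For $j\ne l$, conditional independence gives

$$\mathbb E\langle u_j,u_l\rangle=\mathbb E\langle X_j^\top\psi_j,X_l^\top\psi_l\rangle=0.$$

Now use (13), then (11) with $T=I$ and (12), and finally (7):

$$\mathbb E|u|^2=\sum_j\mathbb E|u_j|^2=\mathbb E|g^-|^2+o_*(d)=\gamma d+o_*(d).$$

Since $b$ is determined by $\tau$, integration by parts using (8) gives $\mathbb E\langle\varrho+u,b-\gamma w\rangle=\gamma d$. By (7), we have $\mathbb E\langle\varrho,b-\gamma w\rangle=o(d)$ and $\mathbb E|b-\gamma w|^2=\gamma d+o(d)$. Expanding $|\Delta|^2$ proves (14).

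Apply Lemma 7 to the first posterior in (6), whose mean is $\hat w_a$. It gives uniformly bounded continuous functions $T_a=T(w_a;b_a,\lambda_a)$ with

$$\partial_{w_a}T_a+T_a(\varrho_a+b_a-\gamma w_a)=\hat w_a-w_a.$$

Let $T=\operatorname{diag}(T_a)$ and $T'=(\partial_{w_a}T_a)_a$. In vector form,

$$T'+T(\varrho+u)=\hat w-w+T\Delta. \tag{15}$$

By integration by parts, the mean of $T_a$ under that scalar posterior equals the posterior variance. Hence (7) gives $\operatorname{tr}T/d\to v$ in probability.

**Step 2: the unpredictable score is spread out.** Condition on $(Z_j,\tau)$. For $i$ in block $j$, the corrected residual

$$r_i=\epsilon_i+t_i=y_i-h(x_i)+vg_i^-$$

is now fixed. The vectors $t_j=X_j(w-\hat w)+vg_j^-$ and $\psi_j=U'(r_j-t_j)$ are functions of $w$.

Put $N_j=X_jTX_j^\top$. Let $\Phi:\mathbb R^{n_j}\to\mathbb R^{n_j}$ be $C^1$, with $\Phi$ and $\nabla\Phi$ of polynomial growth. Integrate the vector field $TX_j^\top\Phi(t_j)$ by parts. Equations (8) and (15) give

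$$\mathbb E\big[\operatorname{tr}(N_j\nabla\Phi)+\langle\Phi,v\psi_j-t_j+R_j\rangle\mid Z_j,\tau\big]=0, \tag{16}$$

where

$$R_j=X_jT\Delta+(N_j-vI)(\psi_j-g_j^-)-X_jT(u_j-X_j^\top g_j^-).$$

We have $\sum_j\mathbb E|R_j|^2=o_*(d)$. For the first term use $\sum_j|X_jT\Delta|^2=|XT\Delta|^2$ and (14). For the second use (11) and (12), and for the third use (13).

Define the unpredictable score $\zeta=\psi-g$. Its entry $\zeta_i=U'(r_i-t_i)-\ell'(r_i)$ is $K$-Lipschitz in $t_i$ and has mean zero under $\nu_{r_i}$. Lemma 7 gives uniformly bounded functions $F_i(t_i)$ satisfying

$$vF_i'+(v\psi_i-t_i)F_i=\zeta_i.$$

Both $\zeta$ and $(F_i')_i$ are tame.

Let $\Pi_j$ be any orthogonal projection of $\mathbb R^{n_j}$ determined by $(Z_j,\tau)$ and independent randomness. Substituting $\Phi_i=F_i\,(\Pi_j\zeta_j)_i$ into (16) yields

$$\mathbb E|\Pi_j\zeta_j|^2=-\mathbb E\langle\Pi_j\zeta_j,\tilde R_j\rangle-\mathbb E\operatorname{tr}\big(N_j\operatorname{diag}(F_i)\,\Pi_j\operatorname{diag}(\zeta_i')\big),$$

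where $(\tilde R_j)_i=F_i(R_j)_i+((N_j)_{ii}-v)F_i'$. By the bound on $R_j$, (11) and (12), we have $\sum_j\mathbb E|\tilde R_j|^2=o_*(d)$. The trace is at most $C\|N_j\|\operatorname{rank}\Pi_j$ in absolute value. Applying $|\langle a,b\rangle|\le(|a|^2+|b|^2)/2$, we obtain

$$\sum_j\mathbb E|\Pi_j\zeta_j|^2\le C\sum_j\mathbb E\operatorname{rank}\Pi_j+o_*(d). \tag{17}$$

**Step 3: the next announcement.** Suppose $m<M$. After round $m+1$, the set $A_j$ is determined by $\omega_j$. Thus $u_j^{(m+1)}=\mathbb E[X_j^\top\psi_j\mid w,\omega_j]$. Since $\omega_j$ contains the rounded value of $X_j^\top g_j$,

$$u_j^{(m+1)}-X_j^\top g_j=e_j+o_{L^2}(1),\qquad e_j:=\mathbb E[X_j^\top\zeta_j\mid w,\omega_j].$$

It remains to show that $\sum_j\mathbb E|e_j|^2=o_*(d)$.

Take $G_j$ from (10) with $\omega=\omega_j$. Put $\theta_j=e_j/|e_j|$, choosing any fixed unit vector when $e_j=0$. We have $\mathbb E|e_j|^2=\mathbb E\langle\zeta_j,X_je_j\rangle$. Splitting $X_j=(X_j-G_j)+G_j$ and applying Cauchy–Schwarz gives

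$$\mathbb E|e_j|^2\le2\,\mathbb E|(X_j-G_j)^\top\zeta_j|^2+2\,\mathbb E\big[|G_j\theta_j|^2|\zeta_j|^2\big]. \tag{18}$$

For the first term, let $\Pi_j$ project onto the left singular vectors of $X_j-G_j$ whose singular values exceed $1/J$. It is admissible in (17), because $\omega_j$ is a function of $(Z_j,\tau)$. By (9) and (10),

$$\mathbb E\operatorname{rank}\Pi_j\le2J^2B/d=o(d).$$

This is the only use of the hypothesis $B=o(d^2)$. On the good event,

$$|(X_j-G_j)^\top\zeta_j|\le|\zeta_j|/J+C|\Pi_j\zeta_j|.$$

By (17), the first terms of (18) therefore sum to $o_*(d)$.

For the second term, $G_j$ is independent of $\omega_j$. Data processing and (9) give

$$I(G_j;w,\omega_j)=I(G_j;w\mid\omega_j)\le I(Z_j;w\mid\omega_j)\le Cn_j.$$

For a fixed unit vector $\theta$, we have $\mathbb E\exp(d|G_j\theta|^2/4)=2^{n_j/2}$. Since $\theta_j$ is a function of $(w,\omega_j)$, the variational formula for relative entropy yields

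$$\frac d4\,\mathbb E|G_j\theta_j|^2\le Cn_j+\frac{n_j}2\log2.$$

Hence $\mathbb E|G_j\theta_j|^2\le C/J$. By (12), the second terms of (18) also sum to $o_*(d)$. This proves (13) at $m+1$ and completes the induction.

**The predictive distribution.** Use Step 1 with $m=M$. For a fresh query $x$, let $t=\langle x,w-\hat w\rangle$. Integrating the field $Tx\,\Phi(t)$ by parts, for a scalar function $\Phi$, and using (15) gives

$$\mathbb E\big[(x^\top Tx)\Phi'(t)+(x^\top T\Delta-t)\Phi(t)\mid x,\tau\big]=0.$$

For continuous $\varphi$ with $|\varphi|\le1$, the equation $v\Phi'-t\Phi=\varphi-\mathbb E\varphi(\sqrt v\,\xi)$ has a solution with $|\Phi|,|\Phi'|\le C$ (Stein, 1986). Consequently,

$$\mathbb E\big\|\operatorname{Law}(t\mid x,\tau)-N(0,v)\big\|_{\rm TV}\le C\,\mathbb E|x^\top Tx-v|+C\,\mathbb E|x^\top T\Delta|.$$

The query is independent of $(T,\Delta)$, so the right side is $o_*(1)$ by (14) and $\operatorname{tr}T/d\to v$. By convexity, the same bound holds when we condition only on $(x,s,s^\star,\lambda_{1:d})$. That conditional law does not depend on $J$. Letting $J\to\infty$ proves (5).

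Variance is lower semicontinuous in total variation, so Fatou's lemma gives the squared-error bound. Applying it to the predictor $\langle\tilde w,x\rangle$ gives the parameter bound.

Finally, let $q$ be the conditional density of $y-h^{(M)}(x)$. It is bounded by $c=\sup e^{-U}$, and by (5) it converges to $e^{-\ell_M}$ in $L^1$, in probability. Its entropy is $\int q\log(c/q)-\log c$, where the integrand is nonnegative. By Fatou's lemma, the expected entropy is at least $H_M-o(1)$. Every decoder's NLL is at least this expected entropy. ∎

### A.2 Proof of Corollary 4

The training coefficients of each type are i.i.d. samples from $\pi_\lambda$. The residuals $y_i-f(x_i)$ are i.i.d. samples from the noise distribution. For each empirical law, choose a $K$-regular density whose Kolmogorov distance to it is within $1/d$ of the infimum. These estimates converge weakly to the true laws, in probability. Insert them into (3) and (4), together with $n/d$ and the empirical type frequencies.

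The $K$-regular densities are uniformly sub-Gaussian. By Lemma 7, the estimated functions $\ell_m'$ and $\eta_m$ are uniformly Lipschitz, and their values at zero and the coefficients $v_m,\gamma_m$ are uniformly bounded. Each of these functions is a ratio of Gaussian-weighted integrals. Weak convergence and uniform integrability therefore show, by induction on $m$, that the coefficients converge and the functions converge locally uniformly.

Run the estimated and true recursions on the same test context. The uniform integrability supplied by (7) shows that replacing either function changes its output on the true iterates by $o(\sqrt d)$, in probability. The Lipschitz bounds propagate this estimate through $M$ steps. Both final iterates have norm $O(\sqrt d)$ on the good event, so their expected squared errors differ by $o(1)$. Theorem 3(a) finishes the proof. ∎
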